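# Honest Uncertainty in Spatial Item Response Theory: Coverage up to Logarithms, and Its Failure beyond $J^{3/2}$ Respondents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial item response models pool information across items through a prior on difficulty, and they report posterior standard deviations for the pooled estimates. We ask whether those standard deviations can be trusted when the prior is wrong. We study the exact posterior of the binary two-parameter logistic model with complete responses, bounded parameters, and unknown abilities and discriminations. The numbers of respondents $I$ and items $J$ grow at polynomially related rates. Difficulty is a structured component plus a Gaussian nugget with a half-normal scale. When $\sqrt J\le I\le J^{3/2}$, the root mean squared error of the estimated difficulties is, with probability tending to one, at most a power of $\log(IJ)$ times their root mean squared posterior standard deviation. This holds for every bounded difficulty vector and every uniformly bounded prior on the structured component. If that prior meets mass and entropy conditions at rate $r_n$, both quantities are at most $r_n+I^{-1/2}J^{-1/4}+I^{-1}+J^{-1}$ up to logarithms. The exponent $3/2$ is sharp: above it, coverage under a Gaussian process prior can tend to zero even when the true surface is constant.

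**Keywords:** Item response theory · Gaussian processes · nugget · frequentist coverage · incidental parameters

## 1 Introduction

Item Response Theory (IRT) usually calibrates each item from its own responses. With $I$ respondents, a difficulty then has a standard error of order $I^{-1/2}$, whatever the other difficulties are. Spatial IRT aims for smaller standard errors by letting similar items share information. The smaller errors rest on a prior, and the prior may be wrong. This paper studies when the reported uncertainty still bounds the actual error.

### 1.1 Motivating Example: Coverage under a Misspecified Surface

Huang and Ghosh (2025) propose SGP-IRT, in which difficulty is a squared-exponential Gaussian process (GP) over item locations plus an independent nugget. Their simulations use smooth, rough, discontinuous, autoregressive, and unstructured difficulties. Across these scenarios, their 95% intervals contain 94.8% of the true difficulties.

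Existing theory gives little reason to expect this. In the white noise model, Hadji and Szabó (2021) show that empirical Bayes credible balls from a prior of squared-exponential type have coverage tending to zero, even at self-similar truths. That prior has no nugget.

### 1.2 Current Challenges

Three gaps separate the available theory from the model that is fitted.

The first concerns the truth. Coverage theorems for adaptive posteriors generally exclude some truths, through polished-tail or similar conditions (Szabó et al., 2015a; Rousseau & Szabó, 2020). A test developer cannot check these conditions.

The second concerns the likelihood. The responses are binary, the predictor is bilinear, and $I+J$ nuisance parameters are estimated along with the difficulties. A nugget is detected through excess dispersion, which these parameters can create or absorb.

The third concerns the rate. The contraction theorem of Huang and Ghosh excludes the nugget and contains the term $\{(I^{-1}+J^{-1})\log(IJ)\}^{1/2}$. This term exceeds $I^{-1/2}$, so the theorem does not show a gain from pooling.

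### 1.3 Our Contributions

All results concern the exact joint posterior of the binary model, with complete data, bounded parameters, and polynomially related $I$ and $J$.

First, Theorem 4.1 shows that high-probability credible balls, inflated by a power of $\log(IJ)$, cover the true difficulties when $\sqrt J\le I\le J^{3/2}$. The truth need not be smooth. The structured component may have any bounded prior, including one built on irrelevant coordinates.

Second, Theorem 4.2 shows that these balls are small when the prior approximates the truth well and has controlled entropy. It includes the nugget, and its nuisance term is $I^{-1}+J^{-1}$, the square of the earlier one up to logarithms.

Third, Theorem 4.3 shows that $3/2$ cannot be increased. For every larger exponent we give an example in which the GP posterior concentrates around an explicit wrong value.

Section 2 reviews related work and Section 3 specifies the model. Section 4 states the theorems and Section 5 discusses them. The proofs are in Appendix A.

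## 2 Background

### 2.1 A Brief Review of Honest Confidence Sets

A confidence set is *honest* if its coverage holds uniformly over the parameter space. For $J$ normal means with unit variance, an honest ball cannot have root mean squared radius of smaller order than $J^{-1/4}$ (Li, 1989). Balls that adapt down to this floor can be built by estimating the risk (Robins & van der Vaart, 2006). Standard hierarchical posteriors can fail even where such adaptation is possible (Szabó et al., 2015b).

A precedent for the role of the nugget appears in multilevel normal models. With a flat prior on the random-effect variance, the total posterior variance exceeds the unbiased estimate of risk (Morris & Lysy, 2012). That is a statement about expected error, with Gaussian data and a linear shrinkage target.

### 2.2 Incidental Parameters in IRT

Joint estimation of respondent and item parameters is consistent when both dimensions grow (Haberman, 1977; Chen et al., 2019). For finite-dimensional targets, it carries a bias of order $I^{-1}+J^{-1}$ (Chen et al., 2021). Specially designed priors reduce such biases in panel models (Arellano & Bonhomme, 2009; Yan et al., 2026). Our target has dimension $J$, and its prior can dominate the likelihood. We know of no published coverage theorem for that setting.

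## 3 The Model

**Model specification.** For $i\le I$ and $j\le J$, the responses are independent with
$$
Y_{ij}\sim\operatorname{Bernoulli}(p_{ij}),\qquad \operatorname{logit}p_{ij}=\eta_{ij}=\alpha_j\theta_i-\beta_j .
$$
We write $n=IJ$ and $\|v\|_J^2=J^{-1}\sum_jv_j^2$, and define $\|\cdot\|_I$ in the same way.

**Identification.** Abilities lie on the sphere $\{\theta:\sum_i\theta_i=0,\ \|\theta\|_I=1\}$, and discriminations are positive.

**Prior on item difficulty.** Following Huang and Ghosh, we take
$$
\beta=f+u,\qquad f\sim\Pi_f,\qquad u\mid\sigma_u\sim\mathcal N_J(0,\sigma_u^2\mathbf I_J),\qquad \sigma_u\sim\operatorname{HalfNormal}(0,1),
$$
with $f$ independent of $(u,\sigma_u)$. Item coordinates enter only through $\Pi_f$.

**Uncertainty quantification.** Let $\widehat\beta$ be the posterior mean, and let
$$
s^2=J^{-1}\sum_j\operatorname{Var}(\beta_j\mid Y)
$$
be the average posterior variance.

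## 4 Theoretical Guarantees

### Assumptions

The constants $B,B_\theta,\delta_0,K,k_0>0$ and $0<\underline a<\overline a$ are fixed.

**(A1)** *Bounded truth.* The vector $\theta^0$ lies on the sphere, $|\theta_i^0|\le B_\theta-\delta_0$, $\alpha_j^0\in[\underline a+\delta_0,\overline a-\delta_0]$, and $|\beta_j^0|\le B$.

**(A2)** *Priors.* The vectors $\theta$, $\alpha$, and $(f,u,\sigma_u)$ are independent. The ability prior is uniform on the part of the sphere where $\max_i|\theta_i|\le B_\theta$. The $\alpha_j$ are i.i.d. from a fixed positive $C^2$ density on $[\underline a,\overline a]$. The law $\Pi_f$ is any probability measure on $[-B,B]^J$ that does not depend on the responses.

**(A3)** *Joint growth.* $J\to\infty$ and $J^{1/K}\le I\le J^K$.

**(A4)** *Prior mass and entropy (not needed for coverage).* For some $r_n>0$,
$$\Pi_f(\|f-\beta^0\|_J\le r_n)\ge e^{-nr_n^2}.$$
For every $r\ge r_n$, all but $e^{-nr^2}$ of the mass of $\Pi_f$ can be covered by $\exp\{nr^2(\log n)^{k_0}\}$ balls of $\|\cdot\|_J$-radius $r$.

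By *the GP prior* we mean the randomly rescaled squared-exponential process on $[0,1]^D$, conditioned on $\|f\|_\infty\le B$ and evaluated at fixed item locations. It satisfies (A4) as follows.

Let $f_0\in C^\nu[0,1]^D$ with $\|f_0\|_\infty<B$. For the unconditioned process, van der Vaart and van Zanten (2009, Theorem 3.1) give sets $\mathcal F_m$ such that, for all large $m$,
$$
\Pi(\|f-f_0\|_\infty\le e_m)\ge e^{-me_m^2},\qquad \Pi(\mathcal F_m^c)\le e^{-4me_m^2},\qquad \log N(\bar e_m,\mathcal F_m,\|\cdot\|_\infty)\le m\bar e_m^2 .
$$
Here $e_m$ and $\bar e_m$ are of order $m^{-\nu/(2\nu+D)}$ times powers of $\log m$. The appendix of Huang and Ghosh treats separate length scales. The conditioning changes these bounds only by constant factors. Taking the smallest $m\ge n$ with $me_m^2\ge nr^2$ verifies (A4), with
$$
r_n=n^{-\nu/(2\nu+D)}(\log n)^C+\|\beta^0-f_0\|_J. \tag{4.1}
$$

### Coverage under the IRT likelihood

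**Theorem 4.1 (Coverage for every truth and prior).** *Assume (A1)–(A3). There is a constant $C$, independent of the truth and of $\Pi_f$, such that the following holds for large $n$ with $P_0$-probability at least $1-C/\log n$. Every ball $\{\beta:\|\beta-\mu\|_J\le R\}$ of posterior mass at least $1-(\log n)^{-C}$ satisfies*
$$
\|\mu-\beta^0\|_J\le\rho_nR,\qquad \rho_n=(\log n)^C\Big(1+\frac{\sqrt J}{I}+\frac{I}{J^{3/2}}\Big).
$$
*In particular, $\|\widehat\beta-\beta^0\|_J\le(\log n)^{C/2}\rho_n\,s$.*

For $\sqrt J\le I\le J^{3/2}$, the factor $\rho_n$ is a power of $\log n$. By Markov's inequality, all but a vanishing fraction of the true difficulties then lie in the intervals $\widehat\beta_j\pm(\log n)^{2C}s$.

### Size of the credible balls

**Theorem 4.2 (Contraction with a nugget).** *Assume (A1)–(A4). For some $C$, with $P_0$-probability tending to one,*
$$
\|\widehat\beta-\beta^0\|_J+s\le(\log n)^C\Big\{\min(r_n,I^{-1/2})+I^{-1/2}J^{-1/4}+\frac1I+\frac1J\Big\}.
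$$

For example, take the GP prior, $I\asymp J$, and $\beta^0=f_0$ with $\nu\le3D/2$. The bound is then $n^{-\nu/(2\nu+D)}$ up to logarithms, the usual rate for a smooth function observed $n$ times. At $\nu=3D/2$ it is $n^{-3/8}$, compared with $n^{-1/4}$ for unpooled calibration and for the earlier theorem.

**Remark (The floor is necessary).** The term $I^{-1/2}J^{-1/4}$ cannot be removed from any honest procedure, by Li's argument. Fix the nuisance parameters and an interior $\beta^0$, and perturb each $\beta_j^0$ by $\pm cI^{-1/2}J^{-1/4}$ with independent random signs. Terms odd in the signs cancel, so the mixture likelihood ratio has second moment $\{1+O(c^4/J)\}^J$. A set with uniform coverage $1-q$ therefore contains both $\beta^0$ and a perturbed vector with $P_0$-probability at least $1-2q-O(c^2)$.

### Failure with many respondents

**Theorem 4.3 (The exponent $3/2$ is sharp).** *Assume (A1)–(A3), with the GP prior for $f$. Let $I$ be even and $I\ge J^{3/2+c_0}$ for a fixed $c_0>0$. Suppose that half of the true abilities equal $1$ and half equal $-1$, and that $\alpha_j^0=a$ and $\beta_j^0=b$ for all $j$, with $0<|b|<B$. Put*
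$$
\Gamma=2\sinh b\,\Big(\cosh a-\frac{\sinh a}{a}\Big)\ne0 .
$$
*Then $\|\widehat\beta-(b+\Gamma/J)\mathbf 1\|_J=o_P(1/J)$. For some $c>0$, we also have $s\le n^{-c}/J$ with probability tending to one.*

Thus the ball about $\widehat\beta$ of radius $n^{c/2}s$ has coverage tending to zero.

The proofs rest on the marginal overdispersion score $T$, a statistic of the kind used by Cox (1983). The nugget prevents posterior draws from having large positive $T$. A second-order analysis of the nuisance posterior then shows that a draw far from the truth must be strongly aligned with the noise. Finally, a posterior cannot be both tightly concentrated and strongly aligned with the noise. This last step uses a binary analogue of the integration by parts behind the identities of Ghirlanda and Guerra (1998).

## 5 Discussion

### 5.1 Implications for Psychometric Practice

For $\sqrt J\le I\le J^{3/2}$, the nugget makes the reported average uncertainty valid up to logarithms, whatever surface prior is used. The choice of kernel and coordinates then affects precision only. This supports retaining the nugget even when the fitted surface looks smooth.

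The protection ends when respondents greatly outnumber items. The ability prior can then shift all difficulties by an amount of order $1/J$. A common shift creates no excess dispersion, so the nugget does not respond to it.

### 5.2 Limitations and Future Directions

The inflation in Theorem 4.1 is an unspecified power of $\log n$. We do not prove nominal 95% coverage, or coverage for a prespecified item. We also do not show that the lower boundary $I=\sqrt J$ is sharp. Missing responses, covariates, polytomous items, hierarchical discrimination priors, and coordinates estimated from the same responses are not covered.

## A Proofs

### Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. Differences from the truth are $\delta\theta=\theta-\theta^0$, and so on. The log-likelihood is $\ell$. We put $w=p(1-p)$ and $\xi=Y-p^0$, and index cells by $k=(i,j)$. Let
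$$
\varepsilon=(I^{-1}+J^{-1})^{1/2},\qquad \omega=\sqrt n\,\varepsilon^2=\sqrt{I/J}+\sqrt{J/I}.
$$
Then $\sqrt n\,\varepsilon=\sqrt{I+J}$ and $\sqrt J\varepsilon\le\omega$.

Constants $c,C$ and the symbol $L$, a fixed power of $\log n$, may change between occurrences. A quantity is *negligible* if it is smaller than every negative power of $n$. We omit negligible terms from identities.

The data are *good* if two conditions hold. First, $\|\xi\|_{\rm op}\le C\sqrt{I+J}$. Second, each of the polynomially many deterministic forms $\sum b_k\xi_k$ and $\sum b_k(\xi_k^2-w_k^0)$ used below is at most $|b|\log n$ in absolute value. Bad data have negligible probability, by Vershynin (2018, Theorem 4.4.5) and Hoeffding's inequality. Pathwise statements refer to good data. Every random quantity whose expectation we estimate in Lemmas A.4 and A.6 is polynomially bounded, so bad data contribute negligibly there.

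We rescale by $h=\sqrt I\,\delta\beta$, $d=\sqrt I(f-\beta^0)$, and $t=I\sigma_u^2$. Under the prior, $h\mid d,t\sim\mathcal N(d,t\mathbf I_J)$, and $t$ has density $\pi(t)\propto t^{-1/2}e^{-t/(2I)}$.

### The nuisance posterior

**Lemma A.1 (Localization).** *For suitable $B'$ and $L$, the set*
$$\mathcal B=\{\beta:|\beta|_\infty\le B',\ \|\delta\beta\|_J\le\varepsilon L\}$$
*has a complement of negligible posterior mass, which contributes negligibly to posterior second moments. Uniformly in $\beta\in\mathcal B$, outside negligible conditional mass given $\beta$,*
$$
|\delta\theta|_\infty\le\varepsilon L,\qquad |\delta\alpha_j|\le C|\delta\beta_j|+\varepsilon L\quad(j\le J). \tag{A.1}
$$

*Proof.* The column proportions lie in $[c,1-c]$, and $f$ and $\alpha_j\theta_i$ are bounded. Hence, for large $B'$, the full conditional log-density of $\beta_j$ decreases at rate at least $cI$ as $|\beta_j|$ increases beyond $B'-1$. This gives the sup-norm bound, with exponential tails.

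On bounded parameters, $\delta\eta$ has rank at most three, so
$$
-C\sqrt{I+J}\,|\delta\eta|-C|\delta\eta|^2\le\ell-\ell^0\le C\sqrt{I+J}\,|\delta\eta|-c|\delta\eta|^2 .
$$
The sup-norm $1/n$-neighborhood of the truth has prior mass at least $e^{-C(I+J)\log n}$, as one sees by taking $\sigma_u\in[1,2]$. Therefore $|\delta\eta|^2\le(I+J)L$ outside negligible posterior mass. The same argument applies given $\beta\in\mathcal B$, with a larger $L$. The constraints on $\theta$ give
$$
|\delta\eta|^2=I|\delta\beta|^2+I|\delta\alpha|^2+(\alpha\cdot\alpha^0)|\delta\theta|^2,
$$
so all three root mean squared errors are at most $\varepsilon L$.

As a function of $\alpha_j$, $\ell$ is $cI$-strongly concave. Its derivative at $\alpha_j^0$ is $O(I\varepsilon L+I|\delta\beta_j|)$. This proves the bound on $\delta\alpha_j$.

For the abilities, $\partial_{\theta_i}\ell=-\lambda\,\delta\theta_i+O(J\varepsilon L)$ with $\lambda\asymp J$. Fix $L\ge\log n$ and suppose $|\delta\theta_i|>C_1\varepsilon L$. Positive fractions of the $\theta^0_m$ lie above $c$ and below $-c$. We can therefore choose indices $i',i''\ne i$, one from each group, with errors $O(\varepsilon L)$.

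Rotate these three coordinates about $(1,1,1)$ through the angle $\varepsilon L$, moving $\theta_i$ toward $\theta_i^0$. For large $C_1$, this measure-preserving map stays in the prior support and increases $\ell$ by at least $J\varepsilon^2L^2\ge(\log n)^2$. A union bound over the triples and the two directions completes the proof. ∎

Write $\theta=(1-\|x\|_I^2)^{1/2}\theta^0+x$ with $x\perp\mathbf 1,\theta^0$, and put $z=(z^\alpha,z^x)=(\sqrt I\,\delta\alpha,\sqrt J\,x)$. Define the convex set
$$\mathcal Z=\{z:\alpha\in[\underline a,\overline a]^J,\ \|\delta\alpha\|_J\le\varepsilon L,\ |x|_\infty\le\varepsilon L\},$$
with $L$ larger than in (A.1). We also regard $\mathcal B$ as a set of vectors $h$.

Let $\overline\Pi$ be the posterior conditioned on $\mathcal B\times\mathcal Z$. Let $U(h,z)$ be $\ell$ plus the log prior density of $z$, and define
$$
\Phi(h)=\log\int_{\mathcal Z}e^{U(h,z)}\,dz .
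$$
Let $\nu_h\propto e^{U(h,\cdot)}$ be the conditional law on $\mathcal Z$, with expectation $\langle\cdot\rangle_h$.

**Lemma A.2 (Concavity).** *On $\mathcal B\times\mathcal Z$, the eigenvalues of $\nabla^2U$ lie in $[-C,-c]$. The same holds for $\nabla^2\Phi$ on $\mathcal B$. Moreover,*
$$
\operatorname{Var}_{\nu_h}(G)\le C\langle|\nabla_zG|^2\rangle_h,\qquad W_2(\nu_h,\nu_{h'})\le C|h-h'|. \tag{A.2}
$$

*Proof.* At the truth, the Jacobian $X=(X_h,X_z)$ of $\eta$ is
$$
X(h,z)_{ij}=(-h_j+\theta_i^0z_j^\alpha)/\sqrt I+\alpha_j^0z_i^x/\sqrt J .
$$
Its three parts are orthogonal, so its singular values are of order one. On $\mathcal B\times\mathcal Z$ we have $\|D\eta-X\|_{\rm op}\le\varepsilon L$ and $\|Y-p\|_{\rm op}\le\sqrt n\,\varepsilon L$. The array $D^2\eta[v,v']$ has nuclear norm at most $C|v||v'|/\sqrt n$. The log prior has gradient $O(\omega)$ and Hessian $O(\varepsilon^2)$. Thus, in operator norm,
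$$
\nabla^2U=-X^\top\operatorname{diag}(w)X+O(\varepsilon L), \tag{A.3}
$$
and $w\asymp1$. Strong concavity passes to $\Phi$ by Prékopa's theorem, while $\nabla^2\Phi\succeq\langle\nabla_h^2U\rangle_h$.

A $c$-strongly log-concave measure $\nu$ on a convex set satisfies the Poincaré, logarithmic Sobolev, and Talagrand inequalities (Bobkov & Ledoux, 2000). The last two give $W_2(\nu,\nu')\le c^{-1}\sup|\nabla\log(d\nu'/d\nu)|$. This proves (A.2). ∎

Call item $j$ *regular* if $|\delta\beta_j|$ is below a constant so small that (A.1) keeps $\alpha_j$ at distance $\delta_0/2$ from the endpoints. At most $C|h|^2/I$ items are irregular. Let $V$ be a smooth vector field in $z$, polynomially bounded with its derivatives, with no component along the discriminations of irregular items. Then
$$
\langle\operatorname{div}V+V\cdot\nabla_zU\rangle_h=0 \tag{A.4}
$$
up to a negligible term. To see this, integrate by parts with a Lipschitz cutoff that equals one on (A.1) and vanishes on the parts of $\partial\mathcal Z$ crossed by $V$.

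Put $W=\operatorname{diag}(w^0)$ and $H_z=X_z^\top WX_z$. For $v\in\mathbb R^J$, define
$$
\mathbf v=(v,\,-H_z^{-1}X_z^\top WX_hv),\qquad X_*v=X\mathbf v,\qquad F=X_*^\top WX_*,\qquad \zeta=X_*^\top\xi .
$$
Here $\zeta$ is the efficient score and $F$ the efficient information. The eigenvalues of $F$ are of order one.

**Lemma A.3 (Efficient score).** *The $z^\alpha$-part of $\mathbf v$ has sup-norm $O(|v|_\infty)$, and $|X_*v|_\infty\le C|v|_\infty/\sqrt I$. Furthermore,*
$$
\nabla^2U\,\mathbf v=-(Fv,0)+O(\varepsilon L|v|+|\delta\eta\circ X_*v|), \tag{A.5}
$$
$$
\nabla\Phi(h)=\zeta-Fh+O(\omega L+|h\circ\delta\beta|),\qquad \langle z\rangle_0=H_z^{-1}X_z^\top\xi+O(\omega L). \tag{A.6}
$$

*Proof.* We have $|\mathbf v|\le C|v|$ and $X_z^\top WX_*v=0$. The normal equation for item $j$ gives $|z_j^\alpha|\le C(|v_j|+|v|/\sqrt J)$.

The normal equations for abilities say that the vector $(\sum_jw^0_{ij}\alpha_j^0(X_*v)_{ij})_i$ lies in $\operatorname{span}(\mathbf 1,\theta^0)$. Its norm is $O(\sqrt J|v|)$, so its entries are $O(\sqrt{J/I}\,|v|)$. Solving for $z_i^x$ gives $|z_i^x|\le C|v|/\sqrt I$. The sup-norm claims follow, and (A.5) follows from (A.3).

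Expand $\nabla\ell=D\eta^\top(Y-p)$ on (A.1). Both $(D\eta-X)^\top(Y-p)$ and $\delta\eta-X(h,z)$ are $O(\omega L)$, while $|\delta\eta\circ\delta\eta|\le\omega L+C|h\circ\delta\beta|$. Hence
$$
\nabla U=X^\top\xi-X^\top WX(h,z)+O(\omega L+|h\circ\delta\beta|).
$$
By (A.4), $\langle\nabla_zU\rangle_h$ vanishes except at irregular items, where each entry is $O(\sqrt I)=O(|h_j\delta\beta_j|)$. Average the display and eliminate $\langle z\rangle_h$ to obtain (A.6). ∎

In particular, $|\zeta|_\infty\le L$, and for deterministic $y$,
$$
y\cdot\langle z\rangle_0=O(\omega L|y|). \tag{A.7}
$$

### The overdispersion score

Define
$$
\mathcal T=|\nabla_h\ell|^2+\Delta_h\ell,\qquad T(h)=\langle\mathcal T\rangle_h=|\nabla\Phi(h)|^2+\Delta\Phi(h),\qquad M(h)=\nabla\Phi(0)-\nabla\Phi(h).
$$
Lemma A.2 gives $|M(h)|\asymp|h|$. Put $N_0=(\sqrt J+\omega^2)L$, with $L$ sufficiently large.

**Lemma A.4 (Expansion).** *With probability $1-O(1/\log n)$, uniformly over $h\in\mathcal B$,*
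$$
T(h)=|M(h)|^2-2\zeta\cdot Fh+O(N_0+\sqrt{N_0}\,|h|). \tag{A.8}
$$

*Proof.* We treat the three unknown terms in $T=|M|^2-2\nabla\Phi(0)\cdot M+\Delta\Phi+|\nabla\Phi(0)|^2$.

*Step 1: the cross term.* Take $v=\zeta$. By (A.4) and Lemma A.3,
$$\zeta\cdot\nabla\Phi(h)=\langle\partial_{\mathbf v}U\rangle_h+O(L|h|^2/\sqrt I),$$
where the error comes from irregular items. The error in (A.5) is $O(\sqrt J\varepsilon L)$ throughout $\mathcal B\times\mathcal Z$. Couple $\nu_h$ and $\nu_0$ by (A.2), and use $|h|/\sqrt I\le\sqrt J\varepsilon L$. This gives
$$
\zeta\cdot M(h)=\zeta\cdot Fh+O(\sqrt J\varepsilon L|h|). \tag{A.9}
$$
By (A.6), replacing $\zeta$ by $\nabla\Phi(0)$ on the left costs $O(\omega L|h|)$.

*Step 2: the Laplacian.* Set
$$
\kappa_j=\frac{\sum_iw^0_{ij}\theta_i^0}{\sum_iw^0_{ij}(\theta_i^0)^2},\qquad e_{ij}=1-\kappa_j\theta_i,\qquad g_j=(\partial_{h_j}+\kappa_j\partial_{z_j^\alpha})U .
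$$
The likelihood part of $g_j$ is $-I^{-1/2}\sum_ie_{ij}(Y_{ij}-p_{ij})$. Since $\sum_iw^0_{ij}e^0_{ij}\theta_i^0=0$, the derivative of $g_j$ in $z_j^\alpha$ is $O(\varepsilon L+|\delta\beta_j|)$ on (A.1). Its gradient in $z^x$ is $O(J^{-1/2})$. Hence
$$
\operatorname{Var}_{\nu_h}(g_j)\le\varepsilon^2L+C\,\delta\beta_j^2. \tag{A.10}
$$
For regular items, (A.4) gives $\partial_j\Phi=\langle g_j\rangle_h$ and
$$\partial_j^2\Phi=-\Big\langle I^{-1}\sum_iw_{ij}e_{ij}^2\Big\rangle_h+\operatorname{Var}_{\nu_h}(g_j)+O(1/I).$$
For irregular items, all these second-order terms are $O(1)=O(\delta\beta_j^2)$. Summing,
$$
\Delta\Phi(h)=-\langle S\rangle_h+O(J\varepsilon^2L),\qquad S=I^{-1}\sum_{i,j}w_{ij}e_{ij}^2 . \tag{A.11}
$$
Taylor expansion gives $S=S^0+y\cdot(h,z)+O(\omega^2L)$, where $y$ is deterministic and $|y|\le C\sqrt{J/I}$. By (A.2) and (A.7),
$$\Delta\Phi(h)=-S^0+O(\omega^2L+\omega|h|).$$

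*Step 3: the score at the truth.* Put $\tilde\zeta_j=-I^{-1/2}\sum_ie^0_{ij}\xi_{ij}$ and $\varrho_j=\langle g_j\rangle_0-\tilde\zeta_j$, so that $\nabla\Phi(0)=\tilde\zeta+\varrho$. The $\tilde\zeta_j$ are independent, and $|\tilde\zeta|^2=S^0+O_{L^2}(\sqrt J)$.

The coefficient array of $\zeta_j$ is obtained from that of $\tilde\zeta_j$ by subtracting its $W$-orthogonal projection onto the range of $X_z$. This projection has norm $O(J^{-1/2})$, by the choice of $\kappa_j$. Thus $|\zeta-\tilde\zeta|\le L$ and $|\varrho|\le\omega L$. It remains to prove
$$E|\tilde\zeta\cdot\varrho|\le\omega^2L,$$
after which Markov's inequality completes the proof.

Let $D_k$ be the difference between the values at $Y_k=1$ and $Y_k=0$. Flipping cell $k$ reweights $\nu_h$ by $R_k=e^{(1-2Y_k)\eta_k}$. Put $\tilde R_k=(1-2Y_k)R_k/\langle R_k\rangle_0$. On (A.1), $\nabla_z\tilde R_k=\{1+O(\varepsilon L)\}\nabla_z\eta_k$, and
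$$
D_k\varrho_j=\operatorname{Cov}_{\nu_0}(g_j,\tilde R_k)+\mathbb 1\{k=(i,j)\}\,\kappa_j\frac{\langle\delta\theta_i\rangle_0+O(\varepsilon^2L)}{\sqrt I}.
$$
Every unit linear combination of the $\tilde R_k$ has bounded variance, by (A.2). With (A.10), this gives
$$
\sum_k(D_k\varrho_j)^2\le\varepsilon^2L . \tag{A.12}
$$

Let $V_{ij}=-e^0_{ij}\varrho_j/\sqrt I$, and let $\bar V_k$ be the average of $V_k$ over $Y_k$. Then
$$
\tilde\zeta\cdot\varrho=\sum_k\xi_k\bar V_k+\sum_k\xi_k^2D_kV_k .
$$
For $k\ne l$, $E[\xi_k\bar V_k\xi_l\bar V_l]=w_k^0w_l^0E[D_l\bar V_k\,D_k\bar V_l]$. This is a discrete form of the second-order Stein identity (compare Bellec & Zhang, 2021). The first sum therefore has second moment at most $E|V|^2+E\sum_{k,l}(D_lV_k)^2\le\omega^2L$.

Up to $O(J\varepsilon^2L)$, the second sum equals
$$
-\sum_j\operatorname{Cov}_{\nu_0}\Big(g_j,\ I^{-1/2}\sum_i\xi_{ij}^2e^0_{ij}\tilde R_{ij}\Big)-I^{-1}\sum_{i,j}\xi_{ij}^2e^0_{ij}\kappa_j\langle\delta\theta_i\rangle_0 .
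$$
In each covariance, the second argument has $z_j^\alpha$-derivative $I^{-1}\sum_i\xi_{ij}^2e_{ij}^0\theta_i^0+O(\varepsilon L)=O(\varepsilon L)$. Its $z^x$-gradient is $O(J^{-1/2})$. Each covariance is thus $O(\varepsilon^2L)$.

In the last term, replacing $\xi_{ij}^2$ by $w^0_{ij}$ costs $O(\sqrt J\varepsilon L)$, and replacing $\delta\theta$ by $z^x/\sqrt J$ costs $O(J\varepsilon^2L)$. What remains is $y\cdot\langle z\rangle_0$ for a deterministic $y$ with $|y|\le C\sqrt{J/I}$. It is $O(\omega^2L)$ by (A.7). ∎

### What the nugget enforces

**Lemma A.5.** *For $0<m\le1/(8\sqrt J)$, $0<t_1\le\infty$, and $t_0>0$,*
$$
E_{\overline\Pi}\big[\mathbb 1\{t\le t_1\}\,e^{mT_+/4-mT_-}\big]\le C\min\{1,\sqrt{t_1/m}\}, \tag{A.13}
$$
$$
E_{\overline\Pi}[\min(t/t_0,1)\,T]\ge-3/t_0-1. \tag{A.14}
$$

*Proof.* Let $t'$ be uniform on $[m,2m]$, let $Z$ be standard normal in $\mathbb R^J$, and put
$$Q=E_{t',Z}\exp\{\ell(h+\sqrt{t'}Z,z)-\ell(h,z)\}.$$
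The posterior mean of $\mathbb 1\{t\le t_1\}Q$ is a ratio of marginal likelihoods. In its numerator, $\pi$ is replaced by the subprobability density $q$ of $t+t'$ on $\{t\le t_1\}$.

We compare $q$ with $\pi$. On $(0,m]$, $q=0$. On $(m,4m]$, integrating $t^{-1/2}$ gives $q/\pi\le C\sqrt{\min(t_1,3m)/m}$. Beyond $4m$, $q=0$ unless $t_1>2m$, and $q(y)\le\pi(y-2m)\le2\pi(y)$. The posterior mean is therefore bounded by the right side of (A.13).

The function $\ell$ is additive over the $h_j$, with derivatives of orders two to four bounded by one. Shift $Z$ by $\sqrt{t'}\nabla_h\ell$, apply Jensen's inequality, and expand:
$$
\log E_Ze^{\ell(h+\sqrt{t'}Z,z)-\ell(h,z)}\ge\tfrac{t'}2\mathcal T-t'^2(|\nabla_h\ell|^2+J)\ge(\tfrac{t'}2-t'^2)\mathcal T-2t'^2J .
$$
Given $h$, the variables $z$ and $t$ are independent under $\overline\Pi$. A further use of Jensen's inequality over $\nu_h$ proves (A.13).

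For (A.14), note that $e^\ell\mathcal T=\Delta_he^\ell$. The heat equation and integration by parts in $t$ show that the posterior mean of $\chi(t)\mathcal T$ equals that of $-2(\chi\pi)'/\pi$, where $\chi=\min(t/t_0,1)$. Since $\pi$ decreases, this is at least $-2/t_0$. Passing to $\overline\Pi$ has a negligible effect. ∎

In particular, $T_+/\sqrt J$ has a bounded exponential moment under $\overline\Pi$.

### Concentration and alignment with the noise

Fix a deterministic $r\ge J^{1/4}$, and let $G$ be the law of $h$ under $\overline\Pi$ given $|h|\le r$. Define
$$
\mathsf e(h)=\frac{X_*Fh}{|X_*Fh|},\qquad \mathsf P_y=G\{\xi\cdot\mathsf e(h)\ge2y\},\qquad \mathsf S=\frac1r\iint|h-h'|\,dG\,dG .
$$
Thus $\mathsf P_y$ measures alignment with the noise, and $\mathsf S$ measures relative spread.

**Lemma A.6.** *If $y\ge r$, then $E\mathsf P_y\le Cr/y$. For every $c_1>0$ there are $\gamma,C>0$ such that, for $r^{-2}\le\upsilon\le1$,*
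$$
E\big[\mathsf P_{c_1r}(\mathsf S+\upsilon)^{-\gamma}\big]\le C .
$$

*Proof.* For $0\le\gamma\le1$, put
$$
\varphi(h)=\min\{(\xi\cdot\mathsf e(h)/y-1)_+,1\},\qquad V_k=G[\mathsf e_k\varphi],\qquad \chi=(\mathsf S+\upsilon)^{-\gamma}.
$$
Summation by parts for Bernoulli variables gives
$$
y\,E[\chi\,G\varphi]\le\sum_kE[\xi_kV_k\chi]=\sum_kw_k^0E[D_k(V_k\chi)] .
$$

Flipping cell $k$ reweights $G$ by $\psi_k(h)=\langle R_k\rangle_h/G\langle R_k\rangle$, which lies in $[c,C]$. The map $(h,z)\mapsto(R_k)_k$ is Lipschitz with a bounded constant. The coupling in (A.2) therefore gives
$$
\Big\{\sum_k(\psi_k(h)-1)^2\Big\}^{1/2}\le C\int|h-h'|\,dG(h')\le Cr .
$$
Since $|D_k\varphi|\le|\mathsf e_k|/y$, the Cauchy–Schwarz and Minkowski inequalities yield
$$
\sum_k|D_kV_k|\le Cr\mathsf S+C/y,\qquad \Big\{\sum_k(D_k\mathsf S)^2\Big\}^{1/2}\le Cr\mathsf S .
$$

A flip changes $\mathsf S$ and $\chi$ by bounded factors. Hence $\{\sum_k(D_k\chi)^2\}^{1/2}\le C\gamma r\chi$. We also have $|V|\le G\varphi$. Combining these bounds,
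$$
(y-C\gamma r)\,E[\chi\,G\varphi]\le C\,E[\chi\,(r\mathsf S+1/y)] .
$$
Now use $\mathsf P_y\le G\varphi$ and $\mathsf S\le2$. The choice $\gamma=0$ gives the first claim. For the second, take $y=c_1r$ and $\gamma$ small. The right side is then at most $CrE(\mathsf S+\upsilon)^{1-\gamma}\le Cr$. ∎

### Proof of Theorem 4.1

Work in the coordinates $h$, on the event of Lemma A.4. Suppose that a ball with center $\mu$ and radius $R$ has posterior mass at least $1-(\log n)^{-C}$, and that $|\mu|>\rho_nR$. Put $N_1=N_0\log n$.

*Case 1: $|\mu|^2\ge N_1$.* Choose a power of two $r\in[2|\mu|,4|\mu|)$. The ball meets $\mathcal B$, so $r$ has $O(\log n)$ possible values.

By (A.13), $T\le C'\sqrt J$ with posterior probability at least $0.99$, for a suitable constant $C'$. At such points of the ball, (A.8) gives $\zeta\cdot Fh\ge c|h|^2$. Since $\zeta\cdot Fh=\xi\cdot X_*Fh$, we obtain $\mathsf P_{c_1r}\ge1/2$ for a constant $c_1>0$.

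Take $\gamma$ from Lemma A.6 and $\upsilon=(\log n)^{-2/\gamma}$. If the constant in the theorem is large enough, concentration on the ball implies $\mathsf S\le\upsilon$. By Lemma A.6, this happens with probability $O((\log n)^{-2})$ for each $r$. Case 1 therefore has probability $O(1/\log n)$.

*Case 2: $|\mu|^2<N_1$.* Take $r=2\sqrt{N_1}$ and $y=r\log n$. Outside an event of probability $O(1/\log n)$, Lemma A.6 gives $\mathsf P_y\le0.01$. By (A.8), $T\ge-1/m$ with posterior probability at least $0.95$, where $1/m=C'N_1\log n$. Applying (A.13) with $t_1=cm$ and $c$ small shows that $t>cm$ with posterior probability at least $0.9$.

Given $(f,t,\alpha,\theta)$, the $h_j$ are independent, and each log-density has second derivative at least $-(1+1/t)$. Each density is thus at most $\{(1+1/t)/(2\pi)\}^{1/2}$. The volume formula for a ball bounds its conditional mass by
$$\{eR^2(1+1/t)/J\}^{J/2}.$$
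Hence $R^2\ge c'Jm$, and
$$
|\mu|/R\le LN_0/\sqrt J\le L\big(1+\sqrt J/I+I/J^{3/2}\big).
$$
This contradicts $|\mu|>\rho_nR$ when $C$ is large. The last assertion of the theorem follows by applying the first to the ball about $\widehat\beta$ of radius $(\log n)^{C/2}s$. ∎

### Proof of Theorem 4.2

Put $N=nr_n^2+N_0$. It suffices to show that $E_{\overline\Pi}|h|^2\le L\min(N,J+N_0)$ with probability tending to one.

We have $|\nabla\Phi(h)|^2\le T+CJ$ and $|h|\le C(|\nabla\Phi(h)|+|\nabla\Phi(0)|)$. With (A.6) and (A.13), this gives
$$
E_{\overline\Pi}|h|^2\le L(J+N_0). \tag{A.15}
$$
We may therefore assume $N\le J/\log n$. The next two steps adapt the prior-mass and testing method of Ghosal and van der Vaart (2007).

*Step 1: comparison with a likelihood ratio.* Let $\tau=\sqrt\varepsilon$, and split $h=h^{\rm s}+h^{\rm l}$ according to whether $|\delta\beta_j|\le\tau$. For $j$ in the support of $h^{\rm l}$, (A.1) gives $|\partial_j\Phi(h^{\rm s})|\le\sqrt I\varepsilon L=o(|h_j|)$. Strong concavity then implies
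$$\Phi(h)\le\Phi(h^{\rm s})-c|h^{\rm l}|^2.$$

Let $P_h$ be the product Bernoulli law with logits $\eta^0+X_*h^{\rm s}$. These differ from $\eta^0$ by $O(\tau)$, by Lemma A.3. Thus
$$\log(dP_h/dP_0)=\zeta\cdot h^{\rm s}-\tfrac12h^{\rm s}\cdot Fh^{\rm s}+O(\tau|h|^2).$$
Under $P_h$, the vector $\zeta$ is sub-Gaussian with mean $Fh^{\rm s}+O(\tau|h|)$. Integrating (A.6) from $0$ to $h^{\rm s}$ gives
$$
e^{\Phi(h)-\Phi(0)}\le\frac{dP_h}{dP_0}\exp\{\sqrt{N_0}\,|h|+C\tau|h|^2-c|h^{\rm l}|^2\}. \tag{A.16}
$$

The set $\{|d|^2\le nr_n^2,\ |h-d|\le1\}$ lies in $\mathcal B$ and has prior mass at least $e^{-CN}$. On it, $\Phi(h)-\Phi(0)\ge\zeta\cdot h-CN$. By Jensen's and Hoeffding's inequalities, $\int_{\mathcal B} e^{\Phi(h)-\Phi(0)}d\Pi\ge e^{-CN}$ outside an event of negligible probability.

*Step 2: distant draws.* Let $A=(\log n)^{k_0+1}$, and consider dyadic shells $H\le|h|^2<2H$ with $H\ge NA^3$. Let $\mathcal A$ be any set of data and parameter values in such a shell. By Step 1 and Fubini's theorem, its expected posterior mass on the preceding events is at most
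$$
e^{CH/A^{3/2}}\int P_h(\mathcal A)\,e^{-c|h^{\rm l}|^2}\,d\Pi .
$$

Apply (A4) with $nr^2=H/A$, which gives at most $e^{H/\log n}$ centers. For any fixed small $\iota>0$, the last display shows that the following hold outside negligible posterior mass:

1. $|h^{\rm l}|\le\iota|h|$.
2. The nearest center $d^*$ satisfies $|d-d^*|^2\le H/A$.
3. $|(\zeta-Fh^{\rm s})\cdot v|\le\iota|h||v|$ for $v=Fh$ and for $v=d^*$.
4. $|h-d|^2\le Ct(J+H)$.

Indeed, the integral over the failure of each is at most $Ce^{-cH/A}$. A union bound under $P_0$ also gives $|\zeta\cdot d^*|\le\iota\sqrt H|d^*|$ for all centers, outside an event of negligible probability.

By (A.6) and (1), $M(h)=Fh+O(\iota|h|)$. By (3), $\zeta\cdot Fh=|Fh|^2+O(\iota|h|^2)$. Thus (A.8) gives $T(h)\le-c|h|^2$.

Moreover, $t>t_0:=N/J$. Otherwise (2) and (4) would give $|h-d^*|=o(|h|)$, and (3) would give $\zeta\cdot d^*\ge c|h||d^*|$. For small $\iota$, this contradicts the union bound.

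*Step 3: conclusion.* By (A.13) and (A.14),
$$
-3J/N-1\le E_{\overline\Pi}[\min(t/t_0,1)T]\le-c\,E_{\overline\Pi}\big[|h|^2;\,|h|^2\ge NA^3\big]+C\sqrt J .
$$
Since $N\ge\sqrt J$, we obtain $E_{\overline\Pi}|h|^2\le CNA^3$. Dividing by $n$ proves the theorem. ∎

### Proof of Theorem 4.3

Here $\sqrt J\varepsilon\asymp1$ and $\omega^2\sim I/J\ge J^{1/2+c_0}$. The quantities $w_i^0$, $e_i^0$, and $\kappa$ do not depend on the item. The definition of $\kappa$ implies that $w_i^0e_i^0$ takes the same value $\lambda>0$ in both ability groups. Direct substitution gives $X_*\mathbf 1=(-e_i^0/\sqrt I)_{ij}$ and $F\mathbf 1=\lambda\mathbf 1$.

*Step 1: the bias.* By (A.12) and the Efron–Stein inequality, $E|\varrho-E\varrho|^2\le L$. By symmetry among items, $E\varrho=\lambda h^*$ for a constant vector $h^*$. Thus, with probability tending to one,
$$
\nabla\Phi(0)=\zeta+Fh^*+O(L). \tag{A.17}
$$

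To compute $h^*$, write $w_i'=w_i^0(1-2p_i^0)$. The centering constraint gives $\sum e_i^0w_i^0\delta\eta_{ij}=\lambda\sum\delta\eta_{ij}=0$ at $h=0$. Expanding $g_j$ therefore yields
$$
\sqrt I\sum_j\varrho_j=\Big\langle\tfrac12\sum_{i,j}e_i^0w_i'\,\delta\eta_{ij}^2+\kappa\sum_{i,j}\delta\theta_i(Y_{ij}-p_{ij})\Big\rangle_0+o(I). \tag{A.18}
$$
By (A.2) and (A.6), $\langle|z^\alpha|^2\rangle_0\le(J+\omega^2)L\le In^{-c}$. We may thus replace $\delta\eta_{ij}$ by $az_i^x/\sqrt J$ in (A.18), and $\delta\theta_i$ by $z_i^x/\sqrt J$.

Put $\gamma_i=aJ^{-1/2}\sum_j\xi_{ij}$, which has variance $a^2w_i^0$. Both $\nabla_{z^x}U$ and the vector $(aJ^{-1/2}\sum_j(Y_{ij}-p_{ij}))_i$ equal $(\gamma_i-a^2w_i^0z_i^x)_i$, up to an error of $L^2(\nu_0)$-norm at most $\sqrt I\,n^{-c}$.

Let $y_i$ be bounded and constant within each ability group. The field $(y_iz_i^x)_i$ is tangent to $\{\mathbf 1,\theta^0\}^\perp$ and has divergence $\sum y_i+O(1)$. Applying (A.4) to this field and to constant fields gives
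$$
\Big\langle\sum_iy_iz_i^x(\gamma_i-a^2w_i^0z_i^x)\Big\rangle_0=-\sum_iy_i+o(I),\qquad \langle z^x\rangle_0=\Big(\frac{\gamma_i}{a^2w_i^0}\Big)_i+o(\sqrt I).
$$
The law of large numbers for the $\gamma_i^2$ then yields
$$a^2\Big\langle\sum_iy_iw_i^0(z_i^x)^2\Big\rangle_0=2\sum_iy_i+o_P(I).$$
The right side of (A.18) is therefore
$$\sum_ie_i^0(1-2p_i^0)-\kappa I/a+o_P(I).$$

Since $e_i^0=\lambda\{2+2\cosh(a\theta_i^0-b)\}$, we find
$$
I^{-1}\sum_ie_i^0(1-2p_i^0)=2\lambda\cosh a\sinh b,\qquad \kappa=2\lambda\sinh a\sinh b .
$$
Hence $h_j^*/\sqrt I=(\Gamma+o(1))/J$.

*Step 2: recentering.* By (A.13) and the argument for (A.15), the posterior is carried, up to negligible mass, by the ball $|h|^2\le L(J+N_0)$. On this ball all items are regular, and $|\delta\beta|_\infty\le\tau$ for some $\tau=n^{-c}\ge\sqrt\varepsilon$. Equations (A.1), (A.2), (A.4), and (A.5) then give $M(h)=Fh+O(\tau|h|)$.

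Write $h=h^*+h'$ and $N^*=L(\sqrt J+\omega+\tau^2\omega^2)$. Then (A.17) gives
$$
\nabla\Phi(h)=\zeta-Fh'+O(\sqrt{N^*}+\tau|h'|).
$$
With probability tending to one, $|\zeta|^2=S^0+O(\sqrt JL)$. By (A.11) and $S=S^0+O(J\varepsilon L)$, we also have $\Delta\Phi=-S^0+O(\sqrt JL)$. The error in (A.9) is now $O(L|h|)$. Expanding $|\zeta+Fh^*-M(h)+O(L)|^2$ therefore gives
$$
T(h)=|Fh'|^2-2\zeta\cdot Fh'+O(N^*+\sqrt{N^*}\,|h'|+\tau|h'|^2).
$$

These two displays replace (A.6) and (A.8) in the proof of Theorem 4.2. That proof now applies with center $h^*$, with $N^*$ in place of $N_0$, and with no large coordinates, after increasing $\tau$ by a constant factor. Lemmas A.2 and A.5 do not depend on the center.

The new center is a constant surface. By (4.1) with $\nu$ large, (A4) holds there with $nr_n^2\le\sqrt J$. The prior-mass bound is uniform over the constants involved, by Anderson's inequality. Consequently, with probability tending to one,
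$$
E\big[|h-h^*|^2\mid Y\big]\le LN^*\le n^{-2c}\,I/J
$$
for some $c>0$. Dividing by $n$ and using Step 1 proves both assertions. ∎
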